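# Conservative Clipping: Exactly When Error Feedback Corrects a Bounded Update Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

U-Clip counters the bias of gradient clipping by storing what was clipped in a buffer, the carry, and adding it to the next gradient. This device, also called error feedback, can be attached to any bounded update rule. We determine the rules for which it works. Consider rules that are semialgebraic or have a continuous limit at infinity. The method converges on smooth objectives at every clipping threshold, robustly to gradient errors that average out, if and only if the rule is *conservative*: its large-input limit does no work around closed loops. Conservative rules need not be monotone or continuous, and they attain the rate of unclipped SGD. Every other rule can drive a smooth objective to $+\infty$, however small the learning rate, while its carry stays bounded. Among norms, only the Euclidean norm gives a conservative rule. The others cycle even on strongly convex functions, as does Euclidean clipping with one carry per device. Emptying the carry periodically repairs every rule.

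## 1 Introduction

Clipping replaces a stochastic gradient $g_t$ by a bounded vector. The replacement is nonlinear, so it changes the mean, and stochastic gradient descent (SGD) may settle at the wrong point. Elesedy and Hutter (2023) proposed U-Clip, which postpones the clipped part of each gradient instead of dropping it. They analyse coordinate clipping on convex objectives, with a threshold large enough that only noise is clipped. They leave open norm clipping, the sign function, other clipping schemes, non-convex objectives and heavy tails.

These questions are cases of a single one: which bounded nonlinearities does the carry correct? Call $Q:\mathbb R^d\to\mathbb R^d$ a *rule* if, for some $\alpha\in(0,1]$ and $\beta\ge0$,
$$\|Q(z)\|\le1,\qquad \langle Q(z),z\rangle\ge\alpha\|z\|-\beta\qquad\text{for all }z. \tag{1}$$
Here $\|\cdot\|$ is the Euclidean norm. The second condition says that a large gradient is mapped to a descent direction. A bound other than $1$ in the first condition can be absorbed into the threshold $\gamma$, and we do this silently in examples.

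> **Algorithm 1: SGD with rule $Q$ and a carry**
>
> **Input:** $x_1$, learning rate $\eta$, threshold $\gamma$. Set $\Delta_1=0$.
>
> **For** $t=1,2,\dots$:
> 1. Receive $g_t=\nabla f(x_t)+\xi_t$ and set $z_t=g_t+\Delta_t$.
> 2. Set $u_t=\gamma Q(z_t/\gamma)$.
> 3. Set $\Delta_{t+1}=z_t-u_t$ and $x_{t+1}=x_t-\eta u_t$.

**Main Idea.** Take $\gamma=1$. Once the signal itself is clipped, the carry grows to order $1/\eta$, and only the limit $q(e)=\lim_{r\to\infty}Q(re)$ matters. Informally, $x$ and $e=\eta\Delta$ then follow
$$\dot x=-q(e),\qquad \dot e=\nabla f(x)-q(e),$$
so that
$$\frac{d}{ds}f(x)=-\langle q(e),\dot e\rangle-\|q(e)\|^2. \tag{2}$$
The last term is friction. If $q=\nabla K$, the energy $f(x)+K(e)$ decreases. Otherwise the first term has a positive integral around some loop. Enlarging the loop by a factor $R$ multiplies this integral by $R$. A smooth objective can steer the carry around it in time $O(\sqrt R)$, so friction cannot compensate.

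**Summary.** Theorem 2.1 turns this picture into an equivalence, including for discontinuous rules. Theorem 2.2 gives the convergence bound and Theorem 2.4 gives the divergence. Theorems 2.5 and 6.1 show that failure also occurs for strongly convex objectives. Theorem 2.6 gives the repair.

The results have three limitations. The admissible learning rate in Theorem 2.2 comes from compactness and is not explicit. The objectives in the counterexamples depend on $\eta$, although their smoothness and initial gap are bounded uniformly. The strongly convex cycles start from a nonzero carry, such as one outlying gradient would leave.

### 1.1 Motivation: Unbiased Updates Can Still Diverge

**Example 1.1 (Max-norm clipping).** In the plane let $Q(z)=z/\max\{1,\|z\|_\infty\}$. Then $q$ is radial, with length $1$ on the axes and $\sqrt2$ on the diagonals. Move the carry out along an axis to radius $R$, along a circle to the diagonal, and back to the origin. Ignoring friction in (2), the objective falls by $R$ as the carry fills and rises by $\sqrt2R$ as it empties. All clipped mass has been repaid, yet the objective has increased.

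**Example 1.2 (Two clips in sequence).** In the plane, clip each coordinate to $[-1,1]$ and then clip the Euclidean norm to $1$. Each operation is conservative by itself. Off the axes, the limit of the composition is the gradient of $\|e\|_1/\sqrt2$. On the vertical axis, however, its vertical component is $1$ rather than $1/\sqrt2$. A loop that goes out beside the axis and returns along it gains energy. The right condition must therefore account for sets of measure zero.

### 1.2 Related Work

Koloskova et al. (2023) quantify the bias of clipping without memory. For general bounded nonlinearities without memory, exact convergence is known under symmetric noise (Jakovetić et al., 2022; Armacki et al., 2024).

Error feedback was used for training by Seide et al. (2014). Its standard theory requires either a contraction $\|z-Q(z)\|^2\le(1-c)\|z\|^2$ (Karimireddy et al., 2019; Stich and Karimireddy, 2020) or a bounded error $\|z-Q(z)\|$ (Sahu et al., 2021). No bounded map has either property. Khirirat et al. (2023), Zhang et al. (2024) and Wang et al. (2026) treat clipping or saturation with different algorithms. Berg Thomsen et al. (2026) exhibit cycles of distributed error feedback under statistical heterogeneity. Smirnova and Kravatskiy (2026) show that one error-feedback variant of sign-compressed Muon diverges. We know of no earlier necessary and sufficient condition on a bounded rule.

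Several of our tools are borrowed. Conservative set-valued fields are due to Bolte and Pauwels (2021), who use them as generalized derivatives of an objective. Our stratification argument follows their work and Davis et al. (2020). The error model and limiting argument come from stochastic approximation (Kushner and Clark, 1978; Benaïm et al., 2005). Realizing convexified dynamics by small measurement errors is an idea from control theory (Hájek, 1979). Energies of the form $f+K$ appear in Maddison et al. (2018) and Chen et al. (2024). Goujaud et al. (2023) construct cycles of the heavy-ball method by interpolation. Resetting an integrator is a standard remedy for windup (Åström and Rundqwist, 1989).

## 2 Theory

**General Assumptions and Notation.** The objective has an $L$-Lipschitz gradient and $f_*=\inf f>-\infty$. Rescaling $x$ by $L/\gamma$, $f$ by $L/\gamma^2$, gradients and carry by $1/\gamma$, and $\eta$ by $L$ reduces everything to $L=\gamma=1$. We assume this from now on. The *gap* $f(x_1)-f_*$ corresponds to $L(f(x_1)-f_*)/\gamma^2$ in the original units. A statement for every gap is therefore a statement for every threshold.

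Write $\bar g_t=\nabla f(x_t)$ and $e_t=\eta\Delta_t$. The errors $\xi_t$ are arbitrary vectors. Set
$$\delta=\alpha^2/64,\qquad m=\lceil\delta/\eta\rceil,\qquad t_j=jm+1,\qquad \kappa=1+(5+2\beta)/\alpha.$$
*Block* $j\ge0$ consists of the steps $t_j\le t<t_{j+1}$. Its duration $\ell=\eta m$ lies in $[\delta,2\delta]$ when $\eta\le\delta$. Define
$$\rho_j=\eta+\eta\max_{t_j\le t<t_{j+1}}\Big\|\sum_{i=t_j}^t\xi_i\Big\|,\qquad B_j=\eta\sum_{t_j\le t<t_{j+1}}\min\{\alpha,\|\bar g_t\|\}^2.$$
Thus $\rho_j$ is small when the learning rate is small and the errors average out.

Let $\mathcal Q_0(e)$ be the set of all limits of $Q(z_k)$ along sequences with $\lambda_kz_k\to e$ and $\lambda_k\downarrow0$. The *limit field* is $\mathcal Q(e)=\operatorname{conv}\mathcal Q_0(e)$. Both maps have closed graphs and nonempty compact values, and both are invariant under positive scaling of $e$. Moreover $\mathcal Q(e)\subseteq\mathcal Q(0)$, and (1) gives
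$$\langle v,e\rangle\ge\alpha\|e\|\qquad\text{for }v\in\mathcal Q(e). \tag{3}$$

We use three properties of a rule.

- It is **conservative** if $\oint\langle v(s),e'(s)\rangle\,ds=0$ for every closed Lipschitz curve $e$ and every measurable selection $v(s)\in\mathcal Q(e(s))$.
- It is **correctable** if for all $F,\varepsilon>0$ there are $\rho>0$ and $J\ge1$ with the following property. In every run with gap at most $F$ and $\rho_0,\dots,\rho_{J-1}\le\rho$, all but an $\varepsilon$-fraction of the first $Jm$ iterates have $\|\bar g_t\|\le\varepsilon$.
- It is **tame** if $\mathcal Q$ is single-valued off the origin, or if $Q$ is definable in an o-minimal expansion of the real field.

Definable maps include all semialgebraic maps, and those built using exponentials as well. Little is lost by reading "definable" as "semialgebraic".

### 2.1 Convergence Results

**Theorem 2.1 (Characterization).** *A tame rule is correctable if and only if it is conservative.*

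Both directions hold in stronger forms. The positive direction needs no tameness.

**Theorem 2.2 (Convergence).** *Let $Q$ be conservative. For every $F>0$ there is $\rho_*>0$, depending on $Q$ and $F$, with the following property. If the gap is at most $F$, $\sum_{j<J}\rho_j^2\le F$ and $\max_{j<J}\rho_j\le\rho_*$, then*
$$\eta\sum_{t\le Jm}\min\{\alpha,\|\bar g_t\|\}^2\le9\,(f(x_1)-f_*)+C\sum_{j<J}\rho_j^2. \tag{4}$$
*The constant $C$ depends only on $\alpha$ and $\beta$.*

Unclipped SGD satisfies the same bound without the truncation at $\alpha$ (see Section 2.2). For stochastic gradients, (4) gives the familiar rates.

**Corollary 2.3.** *Let $Q$ be conservative and measurable, let the gap be at most $F$, and fix $\zeta\in(0,1)$. Suppose the $\xi_t$ are martingale differences with $\mathbb E\|\xi_t\|^p\le\sigma^p$. Put $S_T=\frac1T\sum_{t\le T}\min\{\alpha,\|\bar g_t\|\}^2$. Each bound below holds with probability at least $1-\zeta$, with $C$ depending only on $\alpha,\beta$.*

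1. *If $p>2$, $\eta=T^{-1/2}$ and $T$ is large enough, then $S_T\le\big(9F+C(1+\sigma^2)/\zeta\big)/\sqrt T$.*
2. *If $1<p\le2$ and $\eta=aT^{-1/p}$, where $a>0$ is small enough independently of $T$, then $S_T\le CF/(aT^{1-1/p})$.*

**Theorem 2.4 (Divergence).** *Suppose one of the following holds.*

*(a) $\mathcal Q(e)$ is a single point $q(e)$ for almost every $e$, and the distributional curl of $q$ is nonzero on $\mathbb R^d\setminus\{0\}$.*

*(b) $Q$ is definable and not conservative.*

*Then there are $F,c,\eta_0>0$ such that every $\eta\le\eta_0$ admits a run with gap at most $F$, bounded carry and $f(x_t)\to+\infty$. For every $T$, at least $cT$ of its first $T$ iterates have $\|\bar g_t\|\ge1$. In case (a), $\eta_0=1$ and the gradients are exact. In case (b), $\sup_j\rho_j\to0$ as $\eta\to0$.*

Since the carry is bounded, these runs are on-average unbiased in the sense of Elesedy and Hutter. This does not conflict with their regret lemma, which needs $\eta\|\Delta_t\|$ to be small. Here the carry has order $1/\eta$.

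The objectives in Theorem 2.4 are non-convex. For norm clipping, convexity does not restore global convergence.

**Theorem 2.5 (Strongly convex cycles).** *Let $Q(z)=z/\max\{1,\|z\|_\circ\}$, where $\|\cdot\|_\circ$ is a norm that is not a multiple of the Euclidean norm. There are $F,\mu>0$ such that for every $\eta\le1$ there exist a $1$-smooth, $\mu$-strongly convex $f$ and a state $(x_1,\Delta_1)$ with $f(x_1)-f_*+\eta\|\Delta_1\|\le F$. From this state, the run with exact gradients is periodic and has $\|\bar g_t\|\ge1$ for all $t$.*

Giving up exact repayment removes the need for conservativity.

**Theorem 2.6 (Resetting the carry).** *Let $Q$ be any rule, and set the carry to zero at the start of each block. If $\rho_j\le\alpha\delta/(32\kappa)$ for all $j<J$, then (4) holds, whatever the gap.*

The proofs are in Section 5. The next two subsections give their ingredients.

### 2.2 Gradient Transformations

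Within block $j$, remove the accumulated error from the carry by setting
$$w_t=e_t-\eta\sum_{i=t_j}^{t-1}\xi_i\qquad(t_j\le t\le t_{j+1}).$$
Then $w_{t_j}=e_{t_j}$, $\|w_t-e_t\|\le\rho_j$ and $w_{t+1}=w_t+\eta(\bar g_t-u_t)$. The following lemma uses the usual virtual iterate of error feedback.

**Lemma 2.7.** *Let $\eta\le\delta$ and suppose $\|w_t\|\le W$ for $t_j\le t\le t_{j+1}$. Put $A=\eta\sum\|\bar g_t\|^2$, summed over the block. Every $x'$ within $2W$ of $x_{t_{j+1}}$ satisfies*
$$f(x')\le f(x_{t_j}-e_{t_j})-A/8+73W^2/\delta.$$

*Proof.* The points $y_t=x_t-w_t$ satisfy $y_{t+1}=y_t-\eta\bar g_t$ and $\|\nabla f(y_t)-\bar g_t\|\le W$. By smoothness,
$$f(y_{t+1})-f(y_t)\le-\tfrac\eta2\|\bar g_t\|^2+\eta W\|\bar g_t\|\le-\tfrac\eta4\|\bar g_t\|^2+\eta W^2.$$
So the final point $y$ has $f(y)\le f(y_{t_j})-A/4+W^2$. Also
$$\|\nabla f(y)\|\le W+\min_t\|\bar g_t\|+\eta\sum_t\|\bar g_t\|\le W+2\sqrt{A/\delta}.$$
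Since $\|x'-y\|\le3W$, we obtain
$$f(x')-f(y)\le6W\sqrt{A/\delta}+\tfrac{15}2W^2\le A/8+(72/\delta+\tfrac{15}2)W^2.$$
Add the two bounds and use $\delta\le1/64$. ∎

The proof uses no property of $Q$. For unclipped SGD the carry is zero, and the lemma applies with $W=\rho_j$.

### 2.3 Carry Bounds

The first bound holds for every rule. It shows that the carry drains whenever the true gradient is small.

**Proposition 2.8.** *In block $j$, $\ \|w_{t+1}\|\le\max\{\|w_t\|+\eta(\|\bar g_t\|-\alpha/2),\ \kappa\rho_j\}$.*

*Proof.* Put $w=w_t+\eta\bar g_t$. Then $\|\eta z_t-w\|\le\rho_j$, so (1) gives $\langle u_t,w\rangle\ge\alpha\|w\|-(2+\beta)\rho_j$. As $w_{t+1}=w-\eta u_t$ and $\eta\le\rho_j$,
$$\|w_{t+1}\|^2\le\|w\|^2-2\eta\alpha\|w\|+(5+2\beta)\eta\rho_j.$$
If $\|w\|\ge(5+2\beta)\rho_j/\alpha$, the right side is at most $(\|w\|-\eta\alpha/2)^2$. Otherwise $\|w_{t+1}\|\le\|w\|+\eta\le\kappa\rho_j$. ∎

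Now let $Q$ be conservative. Define $K(e)=\langle v,e\rangle$ for any $v\in\mathcal Q(e)$. Going out along a ray with one selection and back with another shows that the choice of $v$ is irrelevant. The function $K$ is continuous because $\mathcal Q$ is bounded with closed graph, and $\alpha\|e\|\le K(e)\le\|e\|$. Closing a Lipschitz path with two radial segments gives, for every measurable selection,
$$K(e(b))-K(e(a))=\int_a^b\langle v,e'\rangle\,ds. \tag{5}$$

Define the energy $H_j=f(x_{t_j})-f_*+K(e_{t_j})$. Call block $j$ *quiet* if $\|\bar g_{t_j}\|\le\alpha/8$ and $\|e_{t_j}\|\le\alpha\delta/4$, and *busy* otherwise. Let $\varepsilon_0=\alpha^3\delta/2560$. Put $D_j=B_j$ for quiet blocks and $D_j=\max\{B_j,10\varepsilon_0\}$ for busy blocks.

**Proposition 2.9.** *Let $Q$ be conservative. For every $E$ there is $\rho_*>0$ such that $H_j\le E$ and $\rho_j\le\rho_*$ imply $H_{j+1}\le H_j-D_j+\varepsilon_0$.*

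The proof is in Section 5.1. The error $\varepsilon_0$ is affordable in a busy block and in the block after it. In all other blocks we use Lemma 2.7 instead.

### 2.4 Testing a Rule

An *arc* is a pair of $C^2$ curves $e(s)\ne0$ and $v(s)\in\mathcal Q(e(s))$.

**Proposition 2.10.**

1. *If $\mathcal Q=\{q\}$ off the origin, then $Q$ is conservative if and only if $q$ has zero distributional curl there.*
2. *A definable rule is conservative if and only if $\langle e(s),v'(s)\rangle=0$ along every arc.*

The second test says that the output may change only in directions orthogonal to the input. The proof is in Section 5.3.

Many conservative rules can be recognized directly. Suppose $Q$ takes values in a convex body with support function $K$, and $\langle Q(z),z\rangle\ge K(z)-o(\|z\|)$. Then $\mathcal Q\subseteq\partial K$, and the chain rule for convex functions shows that $Q$ is conservative. This covers the first three rows below.

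| Rule | Correctable |
|---|---|
| Coordinate, Euclidean or singular-value clipping | Yes |
| Sign (U-Sign), coordinatewise $\tanh$, exact polar factor | Yes |
| Nearest point in a finite codebook whose convex hull has $0$ in its interior | Yes |
| $\nabla K$, with $K$ positive, $1$-homogeneous and $C^1$ off the origin, convex or not | Yes |
| Rescaling into a non-Euclidean norm ball | No |
| Coordinate clipping followed by Euclidean clipping (Example 1.2) | No |
| Rounding $z/\Vert z\Vert_\infty$ to $\{-1,0,1\}^d$, $d\ge2$ | No |
| Frobenius normalization followed by finitely many Newton–Schulz steps | No |

For rescaling, $\nabla K=q$ would be radial, so $K=\|e\|^2/\|e\|_\circ$ would be constant on spheres. In the next two rows, $\langle v,e\rangle$ is not constant on $\mathcal Q(e)$ at $e=(0,1)$ and $e=(2,1,0,\dots,0)$ respectively.

In the last row, a nonlinear odd polynomial $P$, positive on $(0,1]$, acts on at least three normalized singular values $\sigma_i$. On diagonal matrices the test requires $\sum\sigma_iP'(\sigma_i)\sigma_i'=0$ whenever $\sum\sigma_i\sigma_i'=0$. This would force $P'$ to be constant.

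## 3 Conclusion

Whether the carry corrects a tame rule at every threshold depends only on how the rule treats large inputs. If that limit has a potential, the carry stores energy without creating it, and the method attains the rate of SGD. If it has none, reducing the learning rate does not prevent failure. Such rules can still be used, provided the carry is emptied periodically.

## 4 Suggestions for Future Work

- Decide whether every tame non-conservative rule fails on some convex objective.
- Decide when martingale noise suffices in Theorem 2.4(b) for rules not covered by case (a).
- Find the smallest safe threshold for a nearly conservative rule, such as an accurate Newton–Schulz approximation.
- Extend the characterization to updates that are passed to momentum or Adam.

## 5 Omitted Proofs

### 5.1 Proof of Proposition 2.9

Suppose the claim fails. Then there is a sequence of blocks, from different runs, with $H_j\le E$, $\rho_j\to0$ and $H_{j+1}-H_j+D_j>\varepsilon_0$. We may assume that they are all quiet or all busy.

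We have $\|\nabla f\|^2\le2(f-f_*)$ and $K\ge\alpha\|\cdot\|$, so $\bar g_t$ and $w_t$ start in a bounded set. Both move by $O(\eta)$ per step. Place step $t_j+k$ at time $s=\delta k/m$, noting that $\eta m\to\delta$. Along a subsequence, the linear interpolants of $\bar g_t$ and $w_t$ converge uniformly on $[0,\delta]$ to Lipschitz functions $g$ and $e$. Along a further subsequence, the step functions $u(s)$ formed from $u_t$ converge weakly in $L^2$ to some $v$. Then $g$ is $1$-Lipschitz and $e'=g-v$.

Both $e_t-w_t$ and $\eta z_t-w_t$ tend to zero uniformly. Hence every limit point of $u(s)$ lies in $\mathcal Q_0(e(s))$. For each fixed $y$, Fatou's lemma gives, almost everywhere,
$$\langle y,v(s)\rangle\le\limsup\,\langle y,u(s)\rangle\le\max_{a\in\mathcal Q(e(s))}\langle y,a\rangle.$$
Taking a countable dense set of $y$ shows that $v(s)\in\mathcal Q(e(s))$ almost everywhere.

The change in $f$ over the block is $-\eta\sum\langle\bar g_t,u_t\rangle+O(\eta)$, which tends to $-\int\langle g,v\rangle$. By (5), the change in $K$ tends to $\int\langle v,g-v\rangle$. Therefore
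$$H_{j+1}-H_j\to-\int_0^\delta\|v\|^2ds.$$

Where $e\ne0$, (3) gives $\|v\|\ge\alpha$. Almost everywhere on $\{e=0\}$ we have $e'=0$, so $v=g$. Thus $\int\|v\|^2\ge\int\min\{\alpha,\|g\|\}^2=\lim B_j$.

Suppose the blocks are busy. If $\|g(0)\|\ge\alpha/8$, then $\|g\|\ge\alpha/16$ throughout, and $\int\|v\|^2\ge\alpha^2\delta/256$. Otherwise $\|e(0)\|\ge\alpha\delta/4$ and $\|e'\|\le2$. Then $e\ne0$ on $[0,\alpha\delta/8)$, and $\int\|v\|^2\ge\alpha^3\delta/8$. Both bounds are at least $10\varepsilon_0$.

In all cases $\limsup(H_{j+1}-H_j+D_j)\le0$, a contradiction. ∎

### 5.2 Proofs of Theorem 2.2, Corollary 2.3 and Theorem 2.6

*Proof of Theorem 2.2.* Let $C_0=16\cdot73\kappa^2/\delta$ and $E=(1+C_0)F+1$. Take $\rho_*$ from Proposition 2.9, reduced so that $6\kappa\rho_*\le\varepsilon_0$. In particular $\eta\le\delta$.

In a quiet block, $\|\bar g_t\|\le\alpha/8+2\delta\le\alpha/4$ up to and including $t_{j+1}$. Proposition 2.8 gives
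$$\|w_{t_j+k}\|\le\max\{\|e_{t_j}\|-k\eta\alpha/4,\ \kappa\rho_j\},\qquad\text{so}\qquad\|e_{t_{j+1}}\|\le2\kappa\rho_j. \tag{6}$$

Call the index $j$ *settled* if $j=0$ or block $j-1$ is quiet. Put $V_j=f(x_{t_j}-e_{t_j})-f_*$. At a settled index, smoothness and (6) give $|H_j-V_j|\le3\|e_{t_j}\|\le\varepsilon_0$. Define $\Phi_j=V_j$ if $j$ is settled and $\Phi_j=H_j+3\varepsilon_0$ otherwise. Then $\Phi_j\ge0$ and $H_j\le\Phi_j+\varepsilon_0$.

Assume $H_j\le E$. There are three cases.

- *Block $j$ is busy.* Proposition 2.9 and $D_j\ge10\varepsilon_0$ give $\Phi_{j+1}\le\Phi_j-D_j+5\varepsilon_0\le\Phi_j-B_j/2$.
- *Block $j$ is quiet and $j$ is not settled.* Then $\Phi_{j+1}\le H_j-B_j+2\varepsilon_0\le\Phi_j-B_j$.
- *Block $j$ is quiet and $j$ is settled.* By (6), Lemma 2.7 applies with $W=2\kappa(\rho_{j-1}+\rho_j)$ and $x'=x_{t_{j+1}}-e_{t_{j+1}}$, where $\rho_{-1}=0$.

In each case
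$$\Phi_{j+1}\le\Phi_j-B_j/8+\tfrac12C_0(\rho_{j-1}^2+\rho_j^2).$$
Since $\Phi_0$ is the gap, induction shows that $H_j\le E$ for all $j\le J$. Summing gives (4). ∎

A nonzero initial carry is handled by declaring index $0$ not settled. The gap is then replaced by $f(x_1)-f_*+\eta\|\Delta_1\|+1$. In particular, no conservative rule has the cycles of Theorem 2.5.

*Proof of Corollary 2.3.* Set the errors after time $T$ to zero and take $J=\lceil T/m\rceil$. For a block with $k$ steps up to time $T$, the Burkholder–Davis–Gundy inequality gives
$$\mathbb E\max_t\Big\|\sum_{i=t_j}^t\xi_i\Big\|^p\le C_p\sigma^pk^{\max\{1,p/2\}}.$$

If $p\le2$, then $\mathbb E\sum\rho_j^p\le C_p'(1+\sigma^p)a^p$. For small $a$, Markov's inequality gives $(\sum\rho_j^p)^{1/p}\le\min\{\rho_*,\sqrt F\}$ with probability at least $1-\zeta$. Both error hypotheses of Theorem 2.2 then hold.

If $p>2$, Doob's inequality gives $\mathbb E\sum\rho_j^2\le2+8\sigma^2$. So $\sum\rho_j^2\le F':=(4+16\sigma^2)/\zeta$ with probability at least $1-\zeta/2$. Also $\mathbb E\sum\rho_j^p=O(\eta^{p/2-1})$, so $\max_j\rho_j\to0$ in probability. Apply Theorem 2.2 at level $\max\{F,F'\}$. ∎

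*Proof of Theorem 2.6.* Fix a block and write $G=\bar g_{t_j}$. Then $w_{t_j}=0$, and $\|\bar g_t-G\|\le\ell\le\alpha/32$ throughout the block.

If $\|G\|\le\alpha/4$, Proposition 2.8 gives $\|w_t\|\le\kappa\rho_j$. Lemma 2.7 then gives
$$f(x_{t_{j+1}})\le f(x_{t_j})-B_j/8+73\kappa^2\rho_j^2/\delta.$$

If $\|G\|>\alpha/4$, the same proposition gives $\|w_{t_{j+1}}\|\le\kappa\rho_j+\ell(\|G\|-\alpha/4)$ before the reset. The displacement $S=x_{t_j}-x_{t_{j+1}}=\eta\sum\bar g_t-w_{t_{j+1}}$ therefore satisfies
$$\langle G,S\rangle\ge\|G\|\big(\tfrac7{32}\alpha\ell-\kappa\rho_j\big)\ge\tfrac3{16}\alpha\ell\|G\|,\qquad\tfrac12\|S\|^2\le\ell\delta\le\tfrac1{16}\alpha\ell\|G\|.$$
Hence $f$ decreases by at least $\alpha\ell\|G\|/8\ge B_j/9$. Sum over the blocks. ∎

### 5.3 Loops and the Proof of Proposition 2.10

A *bad loop* is a closed curve $\Gamma:[1,2]\to\mathbb R^d$ with a measurable selection $v(s)\in\mathcal Q(\Gamma(s))$ such that:

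- $\Gamma'$ is Lipschitz and vanishes at both endpoints;
- $\Gamma$ stays within $\alpha/8$ of some unit vector $\hat e$;
- $\int_1^2\langle v,\Gamma'\rangle\,ds=-\chi<0$.

**Lemma 5.1.** *Under hypothesis (a) of Theorem 2.4 there is a bad loop on which $\mathcal Q(\Gamma(s))$ is a single point for almost every $s$. If some arc has $\langle e,v'\rangle\not\equiv0$, there is a bad loop with $v$ Lipschitz and $v(1)=v(2)$.*

*Proof.* In both cases a nonzero integral suffices, because the loop can be reversed.

Under (a), homogeneity shows that the support of the curl contains a unit vector $\hat e$. A fine mollification of $q$ has nonzero curl near $\hat e$. By Stokes' theorem it has nonzero circulation around a small circle, which we parametrize to start and end at rest. This circulation is an average of the circulations of $q$ around small translates of the circle. By Fubini's theorem, $\mathcal Q$ is single-valued almost everywhere on almost every translate. One such translate has nonzero circulation.

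For the second claim, shorten, rescale and reparametrize the arc so that it is defined on $[0,1]$, stays within $\alpha/16$ of a unit vector, and has $\int\langle e,v'\rangle\ne0$. Take $\lambda>1$ close to $1$. Follow the arc, move radially to $\lambda e(1)$, follow $\lambda e$ backwards, and return radially. Use $v$ on the two curved pieces and its endpoint values on the radial pieces. The circulation is
$$(\lambda-1)\Big(\big[\langle v,e\rangle\big]_0^1-\int\langle v,e'\rangle\Big)=(\lambda-1)\int\langle e,v'\rangle\ne0.$$
Parametrize each of the four pieces to start and end at rest. ∎

*Proof of Proposition 2.10.* Lemma 5.1 shows that both conditions are necessary.

For sufficiency in part 1, the closed graph makes $q$ continuous. Put $K(e)=\langle q(e),e\rangle$. Zero curl and Euler's identity give, as distributions,
$$\partial_iK=q_i+\sum_ke_k\partial_iq_k=q_i+\sum_ke_k\partial_kq_i=q_i.$$
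So $K$ is Lipschitz, and is $C^1$ off the origin. Along a Lipschitz curve, both $e'$ and $(K\circ e)'$ vanish almost everywhere on $\{e=0\}$. Hence (5) holds, and $Q$ is conservative.

For part 2 we use the following standard facts (van den Dries, 1998).

- Definable subsets of a line are finite unions of points and intervals.
- A definable map is $C^2$ on each piece of some finite partition into $C^2$ manifolds.
- A definable set-valued map has a definable selection.
- Taking the closure preserves dimension, and a full-dimensional definable subset of a manifold has interior.

The field $\mathcal Q$ is definable. Arcs with constant $e$ and affine $v$ show that $K(e)=\langle v,e\rangle$ does not depend on $v\in\mathcal Q(e)$. This function is definable and continuous, and $(K\circ e)'=\langle v,e'\rangle$ along every arc.

We claim that every definable set splits into finitely many definable manifolds $M$ on which $K$ is $C^2$ and
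$$d(K|_M)(e)[y]=\langle v,y\rangle\qquad\text{for all }e\in M,\ v\in\mathcal Q(e),\ y\in T_eM. \tag{7}$$
Use induction on dimension. Start from a partition on whose pieces $K$ is $C^2$, treating the origin separately. Let $M'\subseteq M$ be the set where (7) fails. If $\dim M'=\dim M$, a definable selection of violating vectors $v(e)$ is $C^2$ on an open subset of $M$. A curve in a violating direction then gives an arc with $(K\circ e)'\ne\langle v,e'\rangle$, which is impossible. So $\dim M'<\dim M$. Keep $M\setminus\overline{M'}$ and apply the induction hypothesis to the rest.

Apply the claim to $\mathbb R^d$. A segment meets each piece in finitely many points and intervals, so (7) shows that $K$ is $1$-Lipschitz. Now let $e$ be any Lipschitz curve. For almost every $s$, both $e$ and $K\circ e$ are differentiable, and $s$ is not isolated in $e^{-1}(M)$, where $M$ is the piece containing $e(s)$. Then $e'(s)$ is tangent to $M$, and (7) gives $(K\circ e)'=\langle v,e'\rangle$ for all $v\in\mathcal Q(e(s))$. So $Q$ is conservative. ∎

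### 5.4 Proofs of Theorems 2.4 and 2.1

We choose the gradients first and fit the objective afterwards. We use the following theorem of Azagra, Le Gruyer and Mudarra (2018). Suppose a family $(x_t,G_t,f_t)$ satisfies, for all $s,t$,
$$f_t-f_s-\tfrac12\langle G_s+G_t,x_t-x_s\rangle\le\tfrac14\|x_t-x_s\|^2-\tfrac14\|G_t-G_s\|^2. \tag{8}$$
Put $\varphi(x)=\inf_t\{f_t+\langle G_t,x-x_t\rangle+\frac12\|x-x_t\|^2\}$, and let $\operatorname{conv}$ denote the convex envelope. Then
$$f=\operatorname{conv}\big(\varphi+\tfrac12\|\cdot\|^2\big)-\tfrac12\|\cdot\|^2$$
is $1$-smooth, with $f(x_t)=f_t$ and $\nabla f(x_t)=G_t$. The formula implies $f\ge\inf\varphi$.

**Lemma 5.2.** *Let $\hat e$ be a unit vector. Suppose $x_{t+1}=x_t-\eta u_t$, where $\|u_t\|\le1$ and $\langle u_t,\hat e\rangle\ge\alpha/2$. Suppose also that $\|G_{t+1}-G_t\|\le\eta\alpha^2/16$ and $f_{t+1}=f_t-\eta\langle G_t,u_t\rangle$. Then a $1$-smooth function $f\ge\inf_t(f_t-\frac12\|G_t\|^2)$ interpolates these data.*

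*Proof.* Put $r=\eta|t-s|$ and $b=\alpha^2/16$. Then $\|x_t-x_s\|\ge\alpha r/2$ and $\|G_t-G_s\|\le br$. Each $G_i$ between $s$ and $t$ is within $br/2$ of $(G_s+G_t)/2$. The left side of (8) is therefore at most $br^2/2$. Finally, $b/2+b^2/4\le\alpha^2/16$. ∎

*Proof of Theorem 2.4.* Take a bad loop from Lemma 5.1, using Proposition 2.10 in case (b). By (3), every $a\in\mathcal Q(\Gamma(s))$ has $\langle a,\hat e\rangle\ge3\alpha/4$. Extend $\Gamma$ and $v$ periodically to $[1,\infty)$. On $[0,1]$ set $\Gamma(s)=(2s-s^2)\Gamma(1)$ and $v(s)=v(1)$. The derivative $\Gamma'$ remains Lipschitz.

Let $\tau$ be a large constant and let $\eta\le1$. Put
$$N=\lceil\tau/\eta\rceil,\qquad r_t=\tau^{3/2}\Gamma(t/N)/\eta,\qquad\Gamma_t=\Gamma(\max\{t/N,1\}).$$
Then $\tau\le\eta N\le2\tau$, and $r_t=\mu_t\Gamma_t$ with $\mu_t\ge\frac12\sqrt\tau\min\{t,N\}$. A *lap* is a set of steps $kN<t\le(k+1)N$ with $k\ge1$.

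We use gradients of the form
$$G_t=r_t-r_{t-1}+b_t,\qquad\|b_t\|\le1,\qquad\|b_{t+1}-b_t\|\le C/N.$$
In this proof $C$ depends only on the loop. We will choose $b_t$ and the errors so that the resulting updates satisfy
$$\langle u_t,\hat e\rangle\ge\alpha/2\ \text{ for all }t,\qquad I:=\sum_{t\in\text{lap}}\Big\langle\Gamma\big(\tfrac tN\big)-\Gamma\big(\tfrac{t-1}N\big),u_t\Big\rangle\le-\frac\chi2\ \text{ on every lap}. \tag{9}$$

**Step 1: (9) suffices.** We have $\|G_t\|\le C\sqrt\tau$ and $\|G_{t+1}-G_t\|\le C\eta/\sqrt\tau$. For large $\tau$, Lemma 5.2 supplies an objective with $\nabla f(x_t)=G_t$.

Over each lap, $f$ increases by at least $\tau^{3/2}\chi/2-2\tau\ge1$. Over any $N$ consecutive steps it varies by at most $C\tau^{3/2}$. Hence $f(x_t)\to\infty$, and the lower bound in Lemma 5.2 shows that the gap is at most $C\tau^{3/2}$, independently of $\eta$.

The derivative $\Gamma'$ is bounded away from zero on $[0,\frac12]$ and on some subinterval of the loop. So for large $\tau$, $\|G_t\|\ge1$ for all $t\le N/2$ and on a fixed fraction of every lap. This gives the constant $c$.

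**Step 2: case (a).** Use exact gradients, and define recursively $b_t=\frac1N\sum_{i=t-N}^{t-1}u_i$, with $u_i=0$ for $i\le0$. Then
$$z_t=\sum_{i\le t}G_i-\sum_{i<t}u_i=r_t-\sum_{i<t}\Big(1-\frac{t-i}N\Big)_+u_i.$$
Thus $\|z_t-r_t\|\le\min\{t,N\}$. The carry is bounded, and
$$\|z_t/\mu_t-\Gamma_t\|\le2/\sqrt\tau,\qquad\mu_t\ge\sqrt\tau/2.$$
With (1), this proves the first part of (9) for large $\tau$.

For the second part, write $I=\int_1^2\langle\Gamma'(s),u(s)\rangle\,ds$, where $u(s)$ is the step function of the updates on the lap. Take any sequence of values $\tau\to\infty$, learning rates $\eta\le1$ and laps. By the definition of $\mathcal Q$, $u(s)\to v(s)$ wherever $\mathcal Q(\Gamma(s))$ is a single point. Dominated convergence gives $I\to-\chi$. So a single large $\tau$ works for all $\eta\le1$ and all laps.

**Step 3: case (b).** Fix $\tau$ as in Step 1, put $b_t=v(t/N)$, and let $\eta\to0$.

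Given $a\in\mathcal Q_0(e)$ and $\zeta>0$, consider the set of $\eta>0$ for which some $z$ satisfies
$$\|\eta z-e\|<\zeta,\qquad\|Q(z)-a\|<\zeta. \tag{10}$$
This set is definable and accumulates at $0$, so it contains an interval $(0,\eta')$. The part of the graph of $\mathcal Q_0$ over $\|e\|\le2\tau^{3/2}$ is compact. Using finite nets, we find $\zeta=\zeta(\eta)\to0$ such that (10) is solvable at every point of that part.

Since $b_t\in\operatorname{conv}\mathcal Q_0(\Gamma_t)$, we can choose $a_t\in\mathcal Q_0(\Gamma_t)$ so that $a_t-b_t$ has nonpositive inner product with the sum of the earlier differences $a_i-b_i$. Restart this sum every $N$ steps. Its squared norm never exceeds $4N$. Let $z_t$ solve (10) for $(e,a)=(\eta r_t,a_t)$, and put $u_t=Q(z_t)$. Over any window of at most $N$ steps,
$$\frac1N\Big\|\sum(u_t-b_t)\Big\|\le\frac6{\sqrt N}+\zeta\to0. \tag{11}$$
The first part of (9) holds once $\zeta\le\alpha/4$. Summation by parts and (11) show that $I\to-\chi$ uniformly over laps, which gives the second part.

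Finally set $\Delta_1=0$, $\Delta_{t+1}=z_t-u_t$ and $\xi_t=z_t-\Delta_t-G_t$. This is a run of Algorithm 1 with bounded carry, and
$$\xi_t=(\Delta_{t+1}-r_t)-(\Delta_t-r_{t-1})+(u_t-b_t).$$
The first two terms telescope, and $\eta\|\Delta_{t+1}-r_t\|\le\zeta+\eta$. Since $m\le N$, (11) gives $\sup_j\rho_j\to0$. ∎

*Proof of Theorem 2.1.* Suppose $Q$ is conservative, and take $\rho=\min\{\rho_*,\sqrt{F/J}\}$. By (4), the fraction of the first $Jm$ iterates with $\|\bar g_t\|>\varepsilon$ is at most $(9+C)F/(\delta J\min\{\alpha,\varepsilon\}^2)$. This is below $\varepsilon$ for large $J$.

Suppose $Q$ is tame and not conservative. By Proposition 2.10, one of the hypotheses of Theorem 2.4 holds. The runs from that theorem violate correctability for any $\varepsilon<\min\{c,1\}$. ∎

### 5.5 Proof of Theorem 2.5

We make the iterates travel around a convex polygon. Adding a large constant to the size of the carry adds a large outward component to every gradient, and this makes the data convex.

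Work in a plane inside $\mathbb R^d$, and let $U(\theta)=(\cos\theta,\sin\theta)$. Let $c(\theta)$ be positive, Lipschitz and $\pi$-periodic. For even $n$, put $h=2\pi/n$ and
$$x_{t+1}=x_t+h\,c(th)U(th),\qquad\nu_t=-U'\big((t-\tfrac12)h\big).$$
Opposite edges cancel, so after a translation $x_{t+n/2}=-x_t$.

**Lemma 5.3.** *Let $Q(z)=z/\max\{1,\|z\|_\circ\}$ for any norm. Let $Y$ be smooth, positive and $2\pi$-periodic, with $Y+Y''>0$ and $cY$ non-constant. Put $Z=YU+Y'U'$. There is $M$ such that, for all large even $n$, there exist a $1$-strongly convex, $M$-smooth $f$ minimized at $0$ and an $n$-periodic sequence $z_t$ satisfying $\|hz_t\|\le M$ and*
$$Q(z_t)=u_t:=-\frac{Z(th)}{\|Z(th)\|_\circ},\qquad\nabla f(x_t)=z_t-z_{t-1}+u_{t-1},\qquad\langle\nabla f(x_t),\nu_t\rangle\ge1.$$

*Proof.* A subscript $t$ on a function of $\theta$ denotes its value at $th$. All constants are independent of $n$.

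Let $s$ and $t$ be at cyclic distance $k\le n/2$. Projecting the edges between them onto their middle direction gives $\frac2\pi(\min c)kh\le\|x_s-x_t\|\le(\max c)kh$. Also
$$-\langle\nu_t,x_s-x_t\rangle\ge(\min c)\,h\sum_{i=0}^{k-1}\sin\big((i+\tfrac12)h\big)\ge(\min c)(1-\cos kh)\ge c_1\|x_s-x_t\|^2. \tag{12}$$

As $cY$ is non-constant, some smooth periodic $\psi$ has $\int_0^{2\pi}cY\psi'\ne0$. For scalars $P,\lambda$ put $z_t=-(P+\lambda\psi_t)Z_t/h$. Then $G_t:=z_t-z_{t-1}+u_{t-1}$ equals $(P+\lambda\psi_{t-1})\omega_t+a_t$, where
$$\omega_t=-\frac{Z_t-Z_{t-1}}h,\qquad a_t=u_{t-1}-\lambda\frac{\psi_t-\psi_{t-1}}hZ_t.$$
Since $Z'=(Y+Y'')U'$, we have $\omega_t=(Y+Y'')_{t-1/2}\,\nu_t+O(h^2)$. For large $n$, (12) therefore holds with $\omega_t$ in place of $\nu_t$ and some constant $c_2>0$.

Summing over one period,
$$\sum_t\langle a_t,x_{t+1}-x_t\rangle=O(1)-\lambda\sum_tc(th)Y_t(\psi_t-\psi_{t-1}),$$
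where the $O(1)$ term does not involve $\lambda$ or $P$. The last sum tends to $\int cY\psi'\ne0$. So a bounded choice of $\lambda$, independent of $P$, makes the total zero. The recursion $f_{t+1}=f_t+\langle a_t,x_{t+1}-x_t\rangle$ then defines periodic values.

The sequences $a_t$ and $\omega_t$ are bounded, with increments $O(h)$. Summing along the shorter way round gives $|f_s-f_t-\langle a_t,x_s-x_t\rangle|\le C\|x_s-x_t\|^2$, with $C$ independent of $P$. For a large fixed $P$, (12) now yields
$$f_s-f_t-\langle G_t,x_s-x_t\rangle\ge\|x_s-x_t\|^2,\qquad\|G_s-G_t\|\le C'\|x_s-x_t\|. \tag{13}$$

Add the origin to the data, with gradient $0$ and value $\min_tf_t-\max_t\|x_t\|^2$. Taking $x_s=-x_t$ shows that $\langle\omega_t,x_t\rangle$ and $\|x_t\|$ are bounded below by positive constants. So (13) persists after increasing $P$ and $C'$. For large $P$ we also have $Q(z_t)=u_t$ and $\langle G_t,\nu_t\rangle\ge1$.

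Finite data are interpolated by an $M_0$-smooth convex function whenever
$$f_s-f_t-\langle G_t,x_s-x_t\rangle\ge\|G_s-G_t\|^2/(2M_0)$$
for all pairs (Taylor et al., 2017). Subtract the values and gradients of $\frac12\|x\|^2$ from our data. By (13), the result meets this condition with $M_0=(C'+1)^2$. Interpolate, and add $\frac12\|x\|^2$ back. ∎

*Proof of Theorem 2.5.* Choose a plane in which $\|U(\theta)\|_\circ$ is non-constant. Apply Lemma 5.3 with $Y=1$ and $c=1/\|U\|_\circ$. Then $x_{t+1}=x_t-hu_t$. With $\Delta_t=z_{t-1}-u_{t-1}$, this is a periodic run with learning rate $h$.

Given $\eta\le1$, choose an admissible $n$ so that $\Lambda=\eta/h$ lies between $M$ and a constant independent of $\eta$. Replace $x_t$ by $\Lambda x_t$ and $f$ by $\Lambda f(\cdot/\Lambda)$. The gradients and carries are unchanged, and the learning rate becomes $\eta$. The new objective is $1$-smooth and $(1/\Lambda)$-strongly convex. Its gap and $\eta\|\Delta_1\|$ are bounded independently of $\eta$. ∎

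## 6 Parallelization

Elesedy and Hutter describe two ways to run U-Clip on several devices. One averages the gradients and then clips. The other clips on each device and then averages. With Euclidean clipping, the first is covered by Theorem 2.2. The second can fail even when the devices agree on the solution.

**Theorem 6.1.** *Let two devices each apply Euclidean clipping with their own carry $\Delta_t^\pm$, and let $x_{t+1}=x_t-\frac\eta2(u_t^++u_t^-)$. There are $F,\mu>0$ such that for every $\eta\le1$ there exist $1$-smooth, $\mu$-strongly convex functions $f^\pm$ on $\mathbb R^2$, with a common minimizer, and a periodic run with exact gradients. On this run $f=(f^++f^-)/2$ satisfies $\|\nabla f(x_t)\|\ge1$ for all $t$, while $f(x_1)-f_*$ and $\eta\|\Delta_1^\pm\|$ are at most $F$.*

*Proof.* Apply Lemma 5.3 twice with the Euclidean norm, taking
$$c(\theta)=\big(1+\tfrac14\cos^2\theta\big)^{-1/2},\qquad Y_\pm(\theta)=\exp\big(\pm\tfrac12\sin\theta\big).$$
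We have $Y_\pm+Y_\pm''=Y_\pm(1\mp\frac12\sin\theta+\frac14\cos^2\theta)>0$, and $cY_\pm$ is non-constant. The two outputs are $u^\pm=-c\,(U\pm\frac12\cos\theta\,U')$. Their average is $-cU$, so the iterates follow the polygon. Both gradients have inner product at least $1$ with $\nu_t$, and so does their average. Rescale as in the proof of Theorem 2.5. ∎

Plain clipping converges on the objectives of Theorems 2.5 and 6.1, because each shortened gradient step contracts towards the common minimizer. In these examples the failure is caused by the carry.
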